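# A Short Construction of Efficiently Decodable Error-Correcting Disjunct Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d^r$-disjunct matrix is a non-adaptive group testing scheme that identifies up to $d$ defectives among $n$ items and is robust to faulty tests. Ngo, Porat and Rudra showed that such a matrix with $t=O(d^2\log n+rd)$ rows can be computed in time $\tilde O(nt)$ and decoded in time $\mathrm{poly}(t)$. Their proof combines Parvaresh–Vardy codes, list-disjunct matrices obtained from extractors, and the codes of Porat and Rothschild.

This paper gives a self-contained proof of that theorem, for all $1\le d\le n$ and $r\ge1$, that needs none of the three. It has two ingredients: a greedy weight-doubling argument and Sudan's decoder for Reed–Solomon codes. We rescale the coordinates of a Reed–Solomon code so that each defective usually shares its leading bits with only $O(\log\log n)$ others. What remains is small enough to solve by direct search.

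## 1 Introduction

In *group testing*, an unknown set $S\subseteq[n]$ of at most $d$ *defectives* must be found by testing subsets of $[n]$. A test is *positive* if it meets $S$ and *negative* otherwise. A non-adaptive scheme fixes its $t$ tests in advance, as the rows of a $t\times n$ binary matrix.

Four things are asked of such a scheme: few tests, an explicit construction, fast decoding, and tolerance to wrong outcomes. Porat and Rothschild [10] constructed schemes with $O(d^2\log n)$ tests in time $O(nt)$, but the obvious decoder inspects all $n$ columns. Indyk, Ngo and Rudra [5] obtained $\mathrm{poly}(t)$ decoding with the same number of tests. Their construction is randomized, and they derandomized it for $d=O(\log n/\log\log n)$. Ngo, Porat and Rudra [9] met all four requirements for every $d$.

### 1.1 The Main Result

We give a new proof of this last result [9, Theorem 16 and Corollary 19]. For all $1\le d\le n$ and $r\ge1$, we deterministically construct a $d^r$-disjunct matrix with $t=O(d^2\log n+rd)$ rows in time $\tilde O(nt)$. A deterministic decoder recovers $S$ in time $\mathrm{poly}(t)$, even if $r$ outcomes are flipped adversarially. The formal statement is Theorem 8.

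The proof is complete as given, down to the root-finding step of Sudan's algorithm. As in [9], the matrix is explicit, and we do not claim that it is strongly explicit. We do not reprove the other results of [9], such as its lower bounds or its list-disjunct matrices with $O_\epsilon(d^{1+\epsilon}\log n)$ rows. Our proof shows that the theorem does not need those matrices.

### 1.2 Earlier Proofs and Related Results

The proof in [9] stacks two matrices. One produces a short list of candidates, and the other, taken from [10], checks each candidate. The difficulty lies in the first. It is built by concatenating Parvaresh–Vardy codes with Cheraghchi's list-disjunct matrices [1], which in turn rest on near-optimal explicit extractors.

Cheraghchi and Ribeiro [3] gave a very simple scheme, but it has $O(d^2\log^2 n)$ tests. Cheraghchi and Nakos [2, Theorem 3.4] gave an explicit scheme with $O(d^2\log n)$ tests and decoding time $t\cdot\mathrm{poly}(\log n)$, which is faster than ours. That theorem assumes error-free tests and omits a range of $d$. For large $d$ it still relies on near-optimal explicit list-disjunct matrices. The error-tolerant schemes of [2] are randomized.

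Our construction is closest to that of [5], from which we take the concatenation of a Reed–Solomon code with list-disjunct matrices. We also borrow the following ideas.

- Stacking and repeating matrices follows [9]. The checking matrix follows Kautz and Singleton [6] and [10].
- Lemma 2 is a standard form of the method of conditional expectations [11].
- Lemma 3 is due to Sudan [13], with the root finder of Roth and Ruckenstein [12].
- Applying a separate linear map to each Reed–Solomon coordinate is an idea used by Thommesen [14].
- Hashing a sparse set into small subproblems is familiar from splitters [8], heavy hitters [7] and randomized group testing [4].

Our contribution is to use greedily chosen Reed–Solomon multipliers as that hash. This removes the restriction on $d$ from the approach of [5], and the same lemma supplies the checking matrix.

## 2 Error-Correcting Disjunct Matrices

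Logarithms are to base 2, and $\tilde O(N)$ means $O(N\log^{O(1)}N)$. We identify the rows of a binary matrix with tests and its columns with items. An *error* is a flipped outcome, either a false positive or a false negative.

**Definition 1.** *A matrix is $d^r$-disjunct if, for every set $S$ of at most $d$ items and every item $x\notin S$, at least $r$ tests contain $x$ and miss $S$.*

The *naive decoder with threshold $e$* keeps the items that lie in at most $e$ tests reported negative. If there are at most $e$ errors, it keeps every defective. Informally, a matrix is *list-disjunct* if this decoder keeps few other items.

*Items as polynomials.* Round $d$ up to a power of two. Let $k=\max\{1,\lceil\log n\rceil\}$, and let $q$ be the least power of two with $q\ge256dk$. Enumerate $\mathbb F_q$ as $\alpha_1,\dots,\alpha_q$. Write its elements as strings of $\log q$ bits, using a basis over $\mathbb F_2$.

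Cut a $k$-bit string into pieces of $\log q$ bits, pad the last piece with zeros, and read the pieces as the coefficients of a polynomial. This gives a set $\mathcal P\subseteq\mathbb F_q[X]$ of $2^k$ polynomials. It is closed under subtraction, and its members have degree less than $k/\log q$. We take $\mathcal P$ as the set of items, and delete the $2^k-n$ surplus columns at the end.

## 3 Intuition behind the Construction

This section is motivation only. Suppose that, for many points $\alpha_i$, the tests reveal a list of $O(d)$ field elements that usually contains the value $f(\alpha_i)$ of any given defective $f$. Sudan's algorithm then finds $O(d)$ candidates that include all the defectives. A list-disjunct matrix with $q$ columns would provide each list. However, finding a good one by direct search takes time $q^{O(d)}$, which is too slow for large $d$.

To shrink the search, let $w\approx\log\log n$ and suppose that $d>w$. Split $\mathbb F_q$ by leading bits into about $d/w$ *buckets*. A bucket has only $2^{O(w)}$ elements, and receives about $w$ defective values on average. A list-disjunct matrix for one such bucket can be found in time $2^{O(w^2)}$, which is negligible.

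The danger is that the defectives crowd into a few buckets. We therefore replace $f(\alpha_i)$ by $v_if(\alpha_i)$, with multipliers $v_i$ chosen so that any *two* items rarely share a bucket. By averaging, each defective then lies in an uncrowded bucket for most $i$. By linearity, there are fewer than $2^k$ conditions on the multipliers, one for each nonzero difference of items. So they too can be found by direct search.

## 4 A Greedy Bound

Both searches are instances of the next lemma.

**Lemma 2.** *Let $Z$ and $\Omega$ be finite nonempty sets. For each $i\in[m]$ and $z\in Z$, suppose that at most a fraction $p$ of the elements of $\Omega$ are declared "bad for $z$ in round $i$." Then there are $\omega_1,\dots,\omega_m\in\Omega$ such that, for every $z$, the number of rounds $i$ in which $\omega_i$ is bad for $z$ is at most*
$$\log|Z|+m\log(1+p).$$
*They can be found with $O(m|Z||\Omega|)$ checks of badness and operations on integers of $O(1+\log|Z|+pm)$ bits.*

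*Proof.* Give every $z$ weight 1. In round $i$, choose $\omega_i$ to minimize the total weight of those $z$ for which it is bad, and double their weights. By averaging, they carry at most a fraction $p$ of the total. So the final total weight is at most $|Z|(1+p)^m$. An element doubled $c$ times has weight $2^c$, and the bound follows. ∎

## 5 Constructions

We begin with the one known algorithm that we use, and include its proof.

**Lemma 3 ([13, 12]).** *Let $1\le m\le q$ and $\ell\ge1$ be integers. Given sets $L_1,\dots,L_m\subseteq\mathbb F_q$ of size at most $\ell$, one can deterministically list, in time $\mathrm{poly}(q,\ell)$, at most $4\ell$ polynomials that include every $f$ satisfying*
$$\deg f<\frac m{16\ell}\qquad\text{and}\qquad|\{i: f(\alpha_i)\in L_i\}|\ge \frac m2 .$$

*Proof.* There are more than $m\ell$ monomials $X^aY^b$ with $a\le m/4$ and $b\le4\ell$. Gaussian elimination therefore gives a nonzero combination $Q(X,Y)$ of them that vanishes at every $(\alpha_i,y)$ with $y\in L_i$. For $f$ as above, $Q(X,f(X))$ has degree less than $m/2$ and at least $m/2$ zeros. Hence $Q(X,f(X))=0$.

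We solve this equation one coefficient at a time. Divide $Q$ by the largest possible power of $X$, so that $Q(0,Y)\ne0$. If $f=c+Xg$ is a solution, then $Q(0,c)=0$ and $Q_c(X,g(X))=0$, where
$$Q_c(X,Y)=X^{-j}Q(X,c+XY)$$
and $j$ is as large as possible. So find the roots $c$ of $Q(0,Y)$ by trial and recurse on each $Q_c$, to depth $\lceil m/(16\ell)\rceil$. Output the polynomial spelled by each branch of that depth.

To bound the branching, write $Q(X,c+Y)=\sum_b p_b(X)Y^b$, so that $Q(X,c+XY)=\sum_b p_b(X)X^bY^b$. If $c$ has multiplicity $\mu$ in $Q(0,Y)$, then $p_\mu(0)\ne0$, and so $\deg Q_c(0,Y)\le j\le\mu$. It follows that
$$\sum_c\deg Q_c(0,Y)\le\deg Q(0,Y).$$
Thus every level of the recursion has at most $4\ell$ nodes. Each step preserves the $Y$-degree and raises the $X$-degree by at most $4\ell$, so the running time is polynomial. ∎

### 5.1 Two Greedy Constructions

The first construction chooses the multipliers.

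**Lemma 4.** *Let $m\le q$, and let $B\le q$ be a power of two. There are nonzero $v_1,\dots,v_m\in\mathbb F_q$ with the following property. If $h_i(f)$ denotes the first $\log B$ bits of $v_if(\alpha_i)$, then for all distinct $f,g\in\mathcal P$,*
$$|\{i:h_i(f)=h_i(g)\}|\le 2k+2m/B.$$
*If $m/B=O(k)$, the $v_i$ can be computed in time $\tilde O(nd^2)$.*

*Proof.* Take $Z=\mathcal P\setminus\{0\}$ and $\Omega=\mathbb F_q\setminus\{0\}$. Declare $v$ bad for $z$ in round $i$ if $vz(\alpha_i)$ is nonzero and its first $\log B$ bits are zero. At most $q/B-1\le|\Omega|/B$ choices are bad. Lemma 2 gives multipliers for which every $z$ has at most $k+2m/B$ bad rounds.

If $h_i(f)=h_i(g)$, then either round $i$ is bad for $f-g$, or $\alpha_i$ is one of the fewer than $k$ roots of $f-g$. This proves the bound. The search takes $O(q^22^k)=O(nd^2k^2)$ steps, each of cost $\mathrm{poly}(k)$. ∎

The second is a list-disjunct matrix for a single bucket.

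**Lemma 5.** *Let $\lambda$ and $u\ge4\lambda$ be powers of two, and let $e\ge0$ be an integer. In time $(u^\lambda+e)^{O(1)}$ one can compute $s=24\lambda(\log u+e)$ tests $G_1,\dots,G_s$ on $u$ items with the following property. If there are at most $\lambda$ defectives and at most $e$ errors, then the naive decoder with threshold $e$ keeps all the defectives and fewer than $\lambda$ other items.*

*Proof.* Let $Z$ consist of the pairs $(A,T)$ of disjoint sets of items with $|A|\le\lambda$ and $|T|=\lambda$. A pair is determined by listing $T$ and then $A$, padded with an element of $T$. Hence $|Z|\le u^{2\lambda}$. Say that a test *separates* $(A,T)$ if it meets $T$ and misses $A$.

Identify the items with $\mathbb F_u$, and fix $H\subseteq\mathbb F_u$ of size $u/(4\lambda)$. Each $(a,b)\in\Omega=\mathbb F_u^2$ defines a test $\{y:ay+b\in H\}$. For uniform $(a,b)$, the items enter this test pairwise independently, each with probability $1/(4\lambda)$. So a given $y\in T$ is the only member of $A\cup T$ in the test with probability at least
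$$\frac1{4\lambda}-\frac{2\lambda}{(4\lambda)^2}=\frac1{8\lambda}.$$
These $\lambda$ events are disjoint, so the test separates $(A,T)$ with probability at least $1/8$.

Apply Lemma 2 for $s$ rounds with $p=7/8$, where "bad" means "does not separate." Since $\log(15/8)<11/12$, the number of chosen tests that separate any given pair exceeds
$$s/12-2\lambda\log u=2\lambda e\ge(\lambda+1)e.$$

Now let $A$ be the set of defectives and $T$ any set of $\lambda$ other items. The tests that separate $(A,T)$ are truly negative, so more than $\lambda e$ of them are reported negative. Some item of $T$ lies in more than $e$ of these, and is discarded. ∎

### 5.2 Finding a Short List of Candidates

**Proposition 6.** *One can compute, in time $\tilde O(nd^2)$, a matrix $\mathbf M_1$ with $O(d^2k)$ rows and the following property. Given its outcomes on at most $d$ defectives, with at most $dk$ errors, one can list in time $\mathrm{poly}(d,k)$ at most $64d$ items that include all the defectives.*

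*Proof.* Let $w$ be the largest power of two with $w\le\log(256k)$, and put
$$\lambda=\min\{w,8d\},\qquad B=\frac{8d}\lambda,\qquad u=\frac qB,\qquad m=\left\lceil\frac{256dk}w\right\rceil .$$
Then $w\le\log q$, $m\le q$ and $m/B=O(k)$. Also $32k\lambda\le u<64k\lambda$, which gives $u\ge4\lambda$ and $\log u\le3w$.

*The tests.* Take $v_i$ and $h_i$ from Lemma 4. Take $G_1,\dots,G_s$ from Lemma 5 with $e=w$, viewed as sets of $(\log u)$-bit strings. Split $v_if(\alpha_i)$ into its first $\log B$ bits, the *bucket* $h_i(f)$, and its last $\log u$ bits, the *offset* $o_i(f)$. For every round $i\in[m]$, bucket $\beta$ and $j\in[s]$, include the test
$$\{f\in\mathcal P:\ h_i(f)=\beta\ \text{ and }\ o_i(f)\in G_j\}.$$
The number of tests is
$$mBs=O(dk/w)\cdot(8d/\lambda)\cdot O(\lambda w)=O(d^2k).$$
Lemma 5 takes time $2^{O(w^2)}=O(n)$. Lemma 4 and writing out the matrix take time $\tilde O(nd^2)$.

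*The decoder.* For fixed $(i,\beta)$, the true outcomes are those of $G_1,\dots,G_s$ on the set of offsets of the defectives in that bucket. Run the naive decoder with threshold $w$ on the $u$ possible offsets. If it keeps more than $2\lambda$ of them, ignore the bucket. Otherwise, for each offset $y$ kept, read the string $(\beta,y)$ as a field element and put $v_i^{-1}\cdot(\beta,y)$ into a set $L_i$. Then $|L_i|\le2\lambda B=16d$. Apply Lemma 3 with $\ell=16d$, and output the listed polynomials that are items. This takes time $\mathrm{poly}(d,k)$ and gives at most $64d$ items.

*Correctness.* Fix a defective $f$. Call a round *noisy* if its tests contain more than $w$ errors. There are at most $dk/w$ noisy rounds.

Call a round *crowded* if at least $\lambda$ other defectives share the bucket of $f$. If $\lambda=8d$, there are no crowded rounds. Otherwise $\lambda=w$, and by Lemma 4 their number is at most
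$$\frac{d\,(2k+2m/B)}\lambda=\frac{2dk}w+\frac m4 .$$

Since $3dk/w\le m/4$, at least $m/2$ rounds are neither noisy nor crowded. In each such round, Lemma 5 applies to the bucket of $f$. That bucket is therefore not ignored, the offset $o_i(f)$ is kept, and $f(\alpha_i)\in L_i$. Finally,
$$\deg f<\frac k{\log q}\le\frac kw\le\frac m{256d}=\frac m{16\ell},$$
so Lemma 3 lists $f$. ∎

## 6 Application to Disjunct Matrices

*Checking a candidate.* A second use of Lemma 4 gives a matrix that tells defectives from other items.

**Proposition 7.** *One can compute, in time $\tilde O(nd^2)$, a $d^{4dk}$-disjunct matrix $\mathbf M_2$ with $64d^2k$ rows. Given its outcomes on at most $d$ defectives, with at most $dk$ errors, one can decide in time $\mathrm{poly}(d,k)$ whether a given item is defective.*

*Proof.* Apply Lemma 4 with $m=8dk$ and $B=8d$, and take the tests $\{f:h_i(f)=\beta\}$ for all $i$ and $\beta$. Each item lies in $8dk$ tests, and two items share at most $4k$. So an item outside a set $S$ of size at most $d$ lies in at least $4dk$ tests that miss $S$.

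With at most $dk$ errors, a non-defective thus lies in at least $3dk$ tests reported negative, while a defective lies in at most $dk$. These tests can be counted by evaluating $h_1,\dots,h_m$. ∎

*Arbitrarily many errors.* It remains to stack the two matrices and repeat their rows.

**Theorem 8.** *For all integers $1\le d\le n$ and $r\ge1$, there is a $t\times n$ $d^r$-disjunct matrix with*
$$t=O(d^2\log n+rd)$$
*that can be computed deterministically in time $\tilde O(nt)$, together with a description of it of $\mathrm{poly}(t)$ bits. Using this description, a deterministic algorithm recovers any set of at most $d$ defectives in time $\mathrm{poly}(t)$, from outcomes with at most $r$ errors.*

*Proof.* Let $\rho=\lceil r/(dk)\rceil$. Stack $\mathbf M_1$ on $\mathbf M_2$, and repeat every row $2\rho-1$ times. The number of rows is
$$t=\Theta(\rho d^2k)=O(d^2\log n+rd),$$
and the construction takes time $\tilde O(nt)$. The copies of $\mathbf M_2$ make the matrix $d^r$-disjunct, because $(2\rho-1)\cdot4dk\ge r$. The description consists of the field (found by trial in time $\tilde O(q^2)$), the two sequences of multipliers, and $G_1,\dots,G_s$.

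To decode, take the majority outcome among the copies of each row. A wrong majority requires at least $\rho$ errors, so at most $r/\rho\le dk$ majorities are wrong. Proposition 6 now gives at most $64d$ candidates that include all the defectives, and Proposition 7 decides which of them are defective. The total time is $\mathrm{poly}(t)$. ∎

Taking $r=1$ gives the error-free statement: an explicit $d$-disjunct matrix with $t=O(d^2\log n)$ rows, for $n\ge2$, that is decodable in time $\mathrm{poly}(t)$.
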